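# Echo State Networks trained by Tikhonov least squares learn ergodic dynamical systems with an optimal number of retrainings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Echo State Network (ESN) trained by Tikhonov least squares on one trajectory of an ergodic system approximates its target in $L^2(\mu)$, but no bound on the required length of trajectory holds for all systems. In this paper we ask how many times the network has to be retrained. Suppose the ESN has $T$ neurons, the regularisation parameter is $\lambda$, and the best regularised loss is at most $\alpha\epsilon$. We prove that, on every ergodic system, a simple rule settles permanently on a readout whose loss is within $\epsilon$ of the best. The expected number of retrainings is at most an absolute constant times
$$\alpha+\frac{\Gamma}{\log(2+\Gamma/\alpha)},\qquad \Gamma=T\log(1+1/\lambda).$$
For $\alpha\ge1$ and small $\lambda$, no learning algorithm improves on this order in the worst case, even on scalar observations of the Lorenz attractor. We also bound the total number of jumps of the least squares readout.

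## 1. Introduction

Echo State Networks (ESNs), introduced by Jaeger (2001), are recurrent neural networks in which only a linear output layer is trained. They are widely used to learn chaotic dynamics from a single time series. Observations $z_k$ drive states $x_k\in\mathbb R^T$ through the recursion
$$x_{k+1}=\tanh(Ax_k+Cz_k+b_0),$$
where the reservoir matrix $A$, input matrix $C$ and bias $b_0$ are fixed. Given targets $u_k$, the readout $W_\ell$ trained on $\ell$ data points minimises
$$\Psi_\ell(W)=\frac1\ell\sum_{k=0}^{\ell-1}(W^\top x_k-u_k)^2+\lambda\|W\|^2 .$$
When the data come from an ergodic system with invariant measure $\mu$, the losses $\Psi_\ell$ converge to a limit $\Psi$, and $W_\ell$ converges to its minimiser. Hart, Hook and Dawes (2021) used this fact to show that ESNs are $L^2(\mu)$ approximators. We normalise $\lambda$ as in their Section 3.4.

Their theorem does not say how large $\ell$ must be, and they explain that there is no rate valid for all ergodic systems. Their experiments on the Lorenz system reveal no clear power law either. The error falls in sudden jumps, which they associate with the trajectory changing wing.

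This suggests a question. We cannot say when learning will be complete, but can we say *how many times the readout will have to be replaced* before then? We answer it up to absolute constants. Put
$$\Phi(\gamma,\alpha)=\alpha+\frac{\gamma}{\log(2+\gamma/\alpha)},\qquad \Gamma=T\log(1+1/\lambda),$$
and suppose that $\min\Psi\le\alpha\epsilon$.

- Test the readout whenever the amount of data doubles, and replace it only if its training loss exceeds the minimum by more than $\epsilon$. On every ergodic system this rule makes $O(\Phi(\Gamma,\alpha))$ replacements on average, over the whole infinite trajectory. Its last readout satisfies $\Psi\le\min\Psi+\epsilon$ (Theorem 3.6).
- Testing at every step obeys the same bound unless $\alpha$ is within a factor of about $\log^2\Gamma$ of $\Gamma$. In that range we lose at most a factor of order $\log\Gamma$ (Theorem 3.7).
- Let $T\ge2$, $\alpha\ge1$ and $\lambda\le(50T)^{-3}$. Every learner that reaches the same accuracy needs order $\Phi(\Gamma,\alpha)$ replacements in the worst case. This holds even if it knows that it is observing the Lorenz attractor (Theorem 4.4).

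The closest earlier results are the fluctuation inequalities of ergodic theory (Bishop, 1966; Bourgain, 1989; Kachurovskii, 1996; Kalikow and Weiss, 1999). In particular, Jones et al. (1998) show that the time averages of a function $s$ make $O(\|s\|_2^2/\delta^2)$ jumps of size $\delta$ on average. Avigad and Rute (2015) treat vector valued averages. Applied to the normal equations, such inequalities give bounds that grow like a power of $1/\lambda$, whereas ours are logarithmic. The difference matters for ESNs: with $T=300$ and $\lambda=10^{-9}$ we have $\Gamma\approx6200$. Hochman (2009) bounds the fluctuations of subadditive processes, which concerns the minimum of a loss and not its minimiser.

In learning theory, the idea of counting changes of hypothesis goes back to Putnam (1965). The determinant doubling rule of Abbasi-Yadkori et al. (2011) updates a ridge estimator $O(T\log\ell)$ times in $\ell$ steps, a number that grows without bound. Drucker (2013) and Qiao and Valiant (2019) predict arbitrary sequences by comparing dyadic scales, and the telescoping sums below are related to theirs. Finite sample guarantees, such as those of Gonon et al. (2020), need quantitative assumptions on the dependence in the data. We need none.

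The paper is organised as follows. Section 2 collects the ergodic theory we use. Section 3 proves two lemmas about arbitrary loss functions and deduces the upper bounds. Section 4 proves the lower bound, and Section 5 discusses what remains open. We write $\lesssim$ for inequality up to an absolute constant, $\preceq$ for the order on symmetric matrices, and $\|v\|_X^2=v^\top Xv$.

## 2. Preliminaries on Ergodic Theory

Throughout, $\phi$ is a homeomorphism of a compact metric space $M$ that preserves a Borel probability measure $\mu$.

**Definition 2.1.** (Ergodic, mixing) The map $\phi$ is *ergodic* if every invariant Borel set has measure $0$ or $1$. It is *mixing* if $\mu(B\cap\phi^{-N}B')\to\mu(B)\mu(B')$ as $N\to\infty$ for all Borel sets $B,B'$.

**Theorem 2.2.** (Birkhoff, 1931) If $\phi$ is ergodic and $s\in L^1(\mu)$, then $\frac1\ell\sum_{k<\ell}s(\phi^km)\to\int s\,d\mu$ for almost every $m$.

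The upper bounds will follow from inequalities about finite sequences, by the transference principle of Calderón (1968).

**Lemma 2.3.** (Transference) Let $F\ge0$ be measurable, $s\in L^1(\mu)$ and $H\in\mathbb N$. If
$$\sum_{j=0}^{n-H}F(\phi^jm)\le\sum_{j=0}^{n-1}s(\phi^jm)$$
for all $m\in M$ and $n\ge H$, then $\int F\,d\mu\le\int s\,d\mu$.

*Proof.* Integrate, divide by $n$ and let $n\to\infty$. ∎

For the lower bound we need to prescribe a function along most long pieces of trajectory.

**Lemma 2.4.** (Towers) Suppose $\phi$ is ergodic and $\mu$ has no atoms. For every $H\in\mathbb N$ there is a compact set $B$ such that the levels $B,\phi B,\dots,\phi^{H-1}B$ are disjoint and have total measure at least $1-1/H$. Any $H$ numbers in a compact interval are the values on these levels of a continuous map from $M$ to that interval.

*Proof.* The first statement is Rokhlin's lemma (Halmos, 1956) together with inner regularity. The second is Tietze's extension theorem. ∎

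## 3. A Retraining Theorem for Echo State Networks

### 3.1. Preliminaries

This subsection involves no dynamics. Let $\mathcal W$ be any set of hypotheses. Each $w\in\mathcal W$ has a loss sequence $s_w:\mathbb Z\to[0,\infty)$, and all these sequences vanish outside one finite interval. For an interval $U\subset\mathbb Z$ write
$$L_U(w)=\sum_{j\in U}s_w(j),\qquad E_U=\inf_wL_U(w).$$
If $U$ is cut into two intervals $U'$ and $U''$, then $E_U\ge E_{U'}+E_{U''}$. We fix a reference hypothesis $w_*$, put $L^*=L_{\mathbb Z}(w_*)$, and fix $K\in\mathbb N$. For $k\ge0$, *scale $k$* is the set of integers $\ell$ with $2^{k-1}<\ell\le2^k$.

A *schedule* is a map $\pi:\mathbb Z\to\mathcal W$, with loss $L_U(\pi)=\sum_{j\in U}s_{\pi(j)}(j)$. A *break* of $\pi$ is a pair of adjacent integers at which it takes different values.

Both of our lemmas use the following construction, with a threshold $\eta'>0$. Set $\pi_k\equiv w_*$ for $k>K$. For $k=K,K-1,\dots,0$ in turn, begin stage $k$ with the schedule $\pi=\pi_{k+1}$. As long as there are a hypothesis $w$ and an interval $U$ such that
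$$|U|\le2^k,\qquad L_U(\pi)>L_U(w)+\eta'2^k,$$
overwrite $\pi$ by $w$ on $U$. Each overwrite lowers the total loss by more than $\eta'2^k$. So the stage ends after a finite number $r_k$ of overwrites, and we call the result $\pi_k$. By construction,
$$\sum_k2^kr_k\le L^*/\eta', \tag{1}$$
$$L_U(\pi_k)\le E_U+\eta'2^k\qquad\text{if } k\le K \text{ and } |U|\le2^k. \tag{2}$$

The first lemma says that, from a typical starting point, a few hypotheses serve for almost all lengths of data.

**Lemma 3.1.** (Few bad scales) Let $\eta>0$. There are sets $B(j)\subset\{0,\dots,K\}$, $j\in\mathbb Z$, with
$$\sum_j|B(j)|\le8L^*/\eta$$
and the following property. For every run of consecutive scales in $\{0,\dots,K\}\setminus B(j)$, there is a single $w$ such that
$$L_{[j,j+\ell)}(w)\le E_{[j,j+\ell)}+\eta\ell$$
for all $\ell$ belonging to those scales.

*Proof.* Run the construction with $\eta'=\eta/2$. Put $k$ in $B(j)$ if the window $[j,j+2^k)$ meets an interval overwritten at stage $k$, or contains a break of $\pi_{k+1}$.

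If $k\notin B(j)$, then $\pi_k$ and $\pi_{k+1}$ are equal and constant on the window. Thus $w=\pi_k(j)$ is the same throughout a run. It satisfies the required inequality by (2), since $\eta'2^k\le\eta\ell$ for $\ell$ in scale $k$.

An interval overwritten at stage $k$ meets fewer than $2^{k+1}$ windows of length $2^k$. It creates at most two breaks, and each lies in fewer than $2^{k'}$ windows of length $2^{k'}$ for each $k'<k$. So it accounts for fewer than $4\cdot2^k$ elements of the sets $B(j)$. Now apply (1). ∎

The second lemma looks inside the scales. For $1\le k\le K$, let $n_k(j)$ be the largest number of pairs $2^{k-1}<a_1<b_1\le a_2<b_2\le\dots\le2^k$ each of which satisfies
$$E_{[j,j+b)}-E_{[j,j+a)}-E_{[j+a,j+b)}>\eta2^k. \tag{3}$$
The left side is the cost of fitting two adjacent blocks of data with one hypothesis. We call it the *merging cost*.

**Lemma 3.2.** (Few costly mergers) For every $\eta>0$ and every integer $q\ge0$,
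$$\sum_j\sum_{k=1}^K\min\{n_k(j),2^q\}\le(12q+28)L^*/\eta .$$

*Proof.* Run the construction with $\eta'=\eta/4$. Fix $j$ and $k$, and write $D=[j,j+2^k)$, $\pi=\pi_k$ and $\pi'=\pi_{k+q+1}$. Let $c$ be the number of breaks of $\pi'$ in $D$. Let $\chi=1$ if $\pi$ and $\pi'$ differ somewhere on $D$, and $\chi=0$ otherwise. Define
$$H=\frac{L_D(\pi')-L_D(\pi)}{\eta'2^k}+c+\chi .$$
Then $H\ge0$. This is clear if $\chi=0$. If $\chi=1$, it follows by applying (2) to each of the $c+1$ intervals on which $\pi'$ is constant.

Suppose $c=0$ and $n=n_k(j)\ge1$. The $n$ pairs cut $D$ into at most $3n$ intervals $U$. Merging these from left to right, and then using (2), gives
$$L_D(\pi')\ge E_D\ge\sum_UE_U+n\eta2^k\ge L_D(\pi)+n\eta'2^k .$$
So $H\ge n$. In every case, therefore, $\min\{n_k(j),2^q\}\le H+2^qc$.

We now sum over $j$ and $k$. The total loss $L_{\mathbb Z}(\pi_k)$ increases with $k$ and lies in $[0,L^*]$, so
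$$\sum_{j,k}2^{-k}\big(L_D(\pi')-L_D(\pi)\big)=\sum_k\big(L_{\mathbb Z}(\pi_{k+q+1})-L_{\mathbb Z}(\pi_k)\big)\le(q+1)L^*.$$
An overwrite at stage $k'$ contributes to $c$ only when $k<k'-q$, and to $\chi$ only when $k'-q\le k\le k'$. Counting windows as before and using (1),
$$\sum_{j,k}c\le2^{1-q}L^*/\eta',\qquad\sum_{j,k}\chi\le2(q+1)L^*/\eta'.$$
The total is at most $(3q+7)L^*/\eta'$. ∎

### 3.2. Echo State Networks

Let the observations and targets be $z_k=\omega(\phi^km)$ and $u_k=u(\phi^km)$, where $\omega$ is continuous and $u\in L^2(\mu)$.

**Theorem 3.3.** (Grigoryeva et al., 2021) If $\|A\|_2<1$, there is a unique continuous map $g:M\to\mathbb R^T$ with $g\circ\phi=\tanh(Ag+C\omega+b_0)$. From any initial state, $\|x_k-g(\phi^km)\|\to0$.

Like Hart et al. (2021), we discard the transient and train on the synchronised states $x_k=g(\phi^km)$. Define
$$S=gg^\top+\lambda I,\qquad\Sigma_\ell=\frac1\ell\sum_{k<\ell}S(\phi^km),\qquad\Sigma=\int S\,d\mu,$$
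$$\Psi(W)=\|W^\top g-u\|^2_{L^2(\mu)}+\lambda\|W\|^2,\qquad\mathcal E=\min\Psi=\Psi(W_\infty).$$
Completing the square gives
$$\Psi_\ell(W)-\min\Psi_\ell=\|W-W_\ell\|_{\Sigma_\ell}^2. \tag{4}$$

For the rest of this section, $\epsilon$, $\alpha$ and $\gamma$ are any positive numbers with
$$\mathcal E\le\alpha\epsilon,\qquad\log\det(\Sigma/\lambda)\le\gamma.$$
The entries of $g$ lie in $[-1,1]$, so Hadamard's inequality shows that $\gamma=\Gamma$ is always allowed. A reservoir whose states are strongly correlated allows a much smaller $\gamma$.

**Definition 3.4.** (Jump) A pair of lengths $a<b$ is a *jump* if the readout trained on $a$ points fails to be $\epsilon$-optimal on $b$ points:
$$\Psi_b(W_a)-\min\Psi_b=\|W_a-W_b\|^2_{\Sigma_b}>\epsilon .$$
A jump is *short* if $a$ and $b$ belong to the same scale, and *long* otherwise. Let $J(m)$ be the supremum of the number of jumps $a_1<b_1\le a_2<b_2\le\cdots$. Define $J^{\rm long}(m)$ in the same way using only long jumps.

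We apply Section 3.1 to two losses. The first is the *readout loss*
$$s_W=(W^\top g-u)^2+\lambda\|W\|^2 .$$
Its reference hypothesis is $W_\infty$, whose mean loss is at most $\alpha\epsilon$.

The second is the *covariance loss*, a normalised Gaussian negative log-likelihood. Its hypotheses are positive definite matrices $\Theta$, and
$$s_\Theta=\operatorname{tr}(\Theta S)-\log\det(\Theta S)-T\ge0.$$
Its reference hypothesis is $\Sigma^{-1}$, whose mean loss is $\log\det\Sigma-\int\log\det S\,d\mu\le\gamma$. On the first $\ell$ points the best hypothesis is $\Sigma_\ell^{-1}$, and
$$\frac{L_{[0,\ell)}(\Theta)-E_{[0,\ell)}}{\ell}=\sum_{t=1}^T(\xi_t-1-\log\xi_t), \tag{5}$$
where the $\xi_t$ are the eigenvalues of $\Theta\Sigma_\ell$.

For either loss we take $s_w(j)=s_w(\phi^jm)$ when $0\le j<n$, and $s_w(j)=0$ otherwise. Suppose Lemma 3.1 or 3.2 bounds a count of jumps with $b\le2^K$, summed over the starting points $\phi^jm$ with $0\le j\le n-2^K$. Then Lemma 2.3 bounds the integral of that count, with $L^*$ replaced by $\alpha\epsilon$ or by $\gamma$. Monotone convergence removes the restriction on $b$. We refer to this step as *transference*.

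### 3.3. A Retraining Theorem for ESNs

**Definition 3.5.** (Lazy Tikhonov rule) Start with the readout $W_1$. At each of the lengths $\ell=2,4,8,\dots$, keep the current readout $W$ if $\Psi_\ell(W)\le\min\Psi_\ell+\epsilon$. Otherwise *retrain*, that is, replace $W$ by $W_\ell$.

We first describe the argument in words. A readout can go out of date for two reasons. New data may contradict the old data, and this can happen only so often when some readout has small loss. Alternatively, new data may excite a direction of the reservoir that the old data hardly reached, and so magnify an error that used to be harmless. This can happen only so often because the covariance can grow only from $\lambda I$ to $\Sigma$ on average. Our two losses count the two kinds of event, and a parameter $y$ sets the magnification at which we pass from one count to the other.

**Theorem 3.6.** For every invariant measure $\mu$,
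$$\int J^{\rm long}\,d\mu\lesssim\Phi(\gamma,\alpha).$$
In particular, the expected number of retrainings of the lazy Tikhonov rule is $\lesssim\Phi(\gamma,\alpha)$. If $\phi$ is ergodic, then for almost every $m$ the rule has a last readout $\widehat W$, and
$$\|\widehat W^\top g-u\|^2_{L^2(\mu)}\le\Psi(\widehat W)\le\mathcal E+\epsilon .$$

*Proof.* Fix $y\ge64$ and put $h=\frac14\log y\ge1$. Apply Lemma 3.1 to the readout loss with $\eta=\epsilon/(4y)$, and to the covariance loss with $\eta=h$. For a given starting point, let $B$ be the union of the two sets of bad scales.

Suppose $a<b$ belong to one run of scales outside $B$, and let $W$ and $\Theta$ be the hypotheses supplied for that run. By (5), each eigenvalue $\xi$ of $\Theta\Sigma_a$ or $\Theta\Sigma_b$ satisfies $\xi-1-\log\xi\le h$. Hence $e^{-1-h}\le\xi\le2(1+h)$, and
$$\Sigma_b\preceq2(1+h)e^{1+h}\,\Sigma_a\preceq e^{4h}\,\Sigma_a=y\,\Sigma_a .$$
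Using (4),
$$\|W_a-W_b\|_{\Sigma_b}\le\sqrt y\,\|W_a-W\|_{\Sigma_a}+\|W-W_b\|_{\Sigma_b}\le(\sqrt y+1)\sqrt{\frac{\epsilon}{4y}}\le\sqrt\epsilon .$$
So $(a,b)$ is not a jump.

Consequently, for every long jump with $b\le2^K$ there is a $k$ such that $a\le2^k<b$ and one of $k,k+1$ lies in $B$. Successive jumps have different values of $k$, so there are at most $2|B|$ of them. Transference gives
$$\int J^{\rm long}\,d\mu\le\frac{64\gamma}{\log y}+64y\alpha. \tag{6}$$
Put $x=\gamma/\alpha$ and choose $y=64\sqrt{1+x}$. Then $\log y\ge\frac12\log(2+x)$ and $y\lesssim1+x/\log(2+x)$, which proves the first claim.

Each retraining forms a long jump with the previous training time. So the rule retrains at most $J^{\rm long}(m)$ times, which is finite almost everywhere. Its last readout satisfies $\Psi_{2^k}(\widehat W)\le\Psi_{2^k}(W_\infty)+\epsilon$ for all large $k$. If $\phi$ is ergodic, then by Theorem 2.2 the coefficients of the quadratic $\Psi_\ell$ converge almost surely to those of $\Psi$. Letting $k\to\infty$ completes the proof. ∎

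Suppose the network and $\lambda$ have been chosen so that $\mathcal E\le\epsilon$, as in the approximation theorem of Hart et al. (2021). Then the rule attains squared $L^2(\mu)$ error $2\epsilon$ after $O(1+\Gamma/\log(2+\Gamma))$ retrainings on average.

The theorem also says something about unseen data. Take any lengths with $\ell_{i+1}\ge2\ell_i$, growing as fast as we like. The expected number of $i$ for which $W_{\ell_i}$ fails to be $\epsilon$-optimal on the first $\ell_{i+1}$ points is $\lesssim\Phi(\gamma,\alpha)$.

### 3.4. The total number of jumps

We now count all jumps, including those caused by a single new observation. This also bounds the number of retrainings when the readout is tested at every step.

**Theorem 3.7.** Let $\Lambda=\log(3+\Gamma)$. For every invariant measure $\mu$,
$$\int J\,d\mu\lesssim\min\big\{\Phi(\gamma,\alpha\Lambda),\ \alpha+\gamma\Lambda^2\big\}.$$

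*Proof.* Fix $y\ge64$. Long jumps are bounded by (6), so we consider short ones. Write $X_U=\sum_{k\in U}S(\phi^km)$. The *leverage* $\kappa$ of a pair $(a,b)$ is the largest of the eigenvalues $\kappa_t$ of $X_{[0,a)}^{-1}X_{[a,b)}$. We sort the short jumps by leverage and bound the maximal number of successive jumps of each sort.

*Step 1: leverage greater than $y$.* Fix a scale $k\ge1$ and put $X=X_{[0,2^{k-1})}$. For $Z\succeq X$ define
$$F(Z)=\sum_t\log^+(\zeta_t/4),$$
where $\zeta_t\ge1$ are the eigenvalues of $X^{-1}Z$. The function $F$ is increasing in $Z$.

If $(a,b)$ has leverage $\kappa>y$, then $X_{[a,b)}\succeq vv^\top$ for some $v$ with $v^\top X_{[0,a)}^{-1}v=\kappa$. Adding $vv^\top$ to $X_{[0,a)}$ multiplies its determinant by $1+\kappa$. By interlacing, the eigenvalues $\zeta_t$ move across intervals with disjoint interiors. The logarithmic lengths of these intervals add up to $\log(1+\kappa)$, and at most $\log4$ of this lies below $4$. Therefore
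$$F(X_{[0,b)})-F(X_{[0,a)})\ge\log(y/4)\ge\tfrac12\log y.$$

Let $d_k(m)=\log\det(\Sigma_{2^k}/\lambda)$. For $\zeta>1$ we have $\log^+(\zeta/4)\le\log\frac{\zeta^2}{4(\zeta-1)}$, and so
$$F(X_{[0,2^k)})\le2d_k(m)-d_{k-1}(m)-d_{k-1}(\phi^{2^{k-1}}m).$$
Jensen's inequality gives $0\le\int d_k\,d\mu\le\gamma$. The integrals of the right side therefore telescope in $k$ to at most $2\gamma$. Short jumps of leverage greater than $y$ thus contribute at most $4\gamma/\log y$ to $\int J\,d\mu$.

*Step 2: small leverage forces a large merging cost.* Let $\Delta$ be the merging cost of $[0,a)$ and $[a,b)$ for the readout loss. Choose coordinates in which $X_{[0,a)}=I$ and $X_{[a,b)}=\operatorname{diag}(\kappa_t)$, and let $v$ be the difference between the minimisers on the two blocks. Minimising the sum of the two quadratics gives
$$\Delta=\sum_t\frac{\kappa_t}{1+\kappa_t}v_t^2,\qquad b\,\|W_a-W_b\|^2_{\Sigma_b}=\sum_t\frac{\kappa_t^2}{1+\kappa_t}v_t^2\le\kappa\Delta .$$
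Say that a short jump has *class* $p\ge0$ if $y2^{-p-1}<\kappa\le y2^{-p}$. A jump of class $p$ in scale $k$ then satisfies (3) with
$$\eta=2^{p-1}\epsilon/y. \tag{7}$$

*Step 3: each scale holds few jumps of each class.* Put $Z_\ell=2^{k-1}\lambda I+\sum_{j<\ell}x_jx_j^\top$. For $a<b$ in scale $k$ we have
$$X_{[a,b)}=(b-a)\lambda I+Z_b-Z_a,\qquad X_{[0,a)}\succeq a\lambda I,\qquad X_{[0,a)}\succeq Z_a.$$
It follows that
$$\log(1+\kappa)\le\frac{b-a}{a}+\log\det Z_b-\log\det Z_a .$$
Over successive pairs in scale $k$, the ratios $(b-a)/a$ sum to at most $1$. By Hadamard's inequality, the other terms sum to at most $T\log(1+2/\lambda)\le2\Gamma$. A jump of class $p$ has $\log(1+\kappa)\ge2^{-p}$, so a scale contains at most $2^p(1+2\Gamma)$ successive jumps of that class.

We may therefore apply Lemma 3.2 with (7) and $q=p+\lceil\log_2(1+2\Gamma)\rceil$, and the truncation at $2^q$ loses none of these jumps. By transference, class $p$ contributes
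$$\lesssim(p+\Lambda)2^{-p}y\alpha. \tag{8}$$
Summing over $p$, and adding (6) and Step 1, we get $\int J\,d\mu\lesssim\gamma/\log y+y\alpha\Lambda$. Choosing $y$ as in Theorem 3.6, with $\alpha\Lambda$ in place of $\alpha$, proves the first bound.

*Step 4: the second bound.* Take $y=64$. Long jumps and Step 1 contribute $\lesssim\alpha+\gamma$. By (8), the classes with $2^p>\Lambda$ contribute $\lesssim\alpha$. For a jump in one of the remaining classes, put $\delta=(b-a)/a$.

A scale contains at most $2^{p+5}$ successive jumps of class $p$ with $\delta\ge\kappa/1000$, since their values of $\delta$ sum to at most $1$. Lemma 3.2 with (7) and $q=p+5$ shows that such jumps contribute $\lesssim\sum_p(p+1)2^{-p}\alpha\lesssim\alpha$.

If $\delta<\kappa/1000$, we use the covariance loss. Its merging cost is
$$a\sum_t\Big[(1+\delta)\log\frac{1+\kappa_t}{1+\delta}-\delta\log\frac{\kappa_t}{\delta}\Big].$$
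Each bracket is nonnegative by concavity of the logarithm. Since $\kappa\le64$, the bracket with $\kappa_t=\kappa$ is at least
$$\frac\kappa{16}-\delta\Big(2+\log\frac\kappa\delta\Big)\ge\frac\kappa{20}.$$
So (3) holds for the covariance loss with $\eta=2^{-p-1}$. The value of $q$ from Step 3 is $\lesssim\Lambda$ for these classes. By Lemma 3.2 and transference, these jumps contribute $\lesssim\sum_{2^p\le\Lambda}2^p\Lambda\gamma\lesssim\Lambda^2\gamma$. ∎

The first bound is $\lesssim\Phi(\gamma,\alpha)$ when $\alpha\le\gamma/\Lambda^2$, and the second is $\lesssim\Phi(\gamma,\alpha)$ when $\alpha\ge\gamma\Lambda^2$. In between we have $\Phi(\gamma,\alpha\Lambda)\le\Lambda\,\Phi(\gamma,\alpha)$.

It is essential that a jump is measured on the data seen so far. To see this, take one neuron and let $\phi$ be the rotation $m\mapsto m+1$ of $\mathbb Z/4n$. Let $g=\sqrt\lambda$ on $[0,3n)$ and $g=1/2$ elsewhere, and let $u$ be the indicator of $[n,3n)$. Then $\mathcal E\le1$ and $\Sigma\ge1/16$. For $0\le m<n/2$, the readout $W_\ell$ travels from $0$ to at least $1/(3\sqrt\lambda)$, in steps that tend to $0$ as $n\to\infty$. So it makes order $\lambda^{-1/2}$ moves of unit size in the norm $\|\cdot\|_\Sigma$, and no bound logarithmic in $\lambda$ holds for that norm.

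## 4. No learner does better on the Lorenz attractor

We now show that the order in Theorem 3.6 is optimal among all learning algorithms. In this section $\phi$ is any fixed mixing system and $\mu$ has no atoms. The Lorenz flow with the classical parameters has an attractor on which it is mixing for its physical measure (Tucker, 2002; Luzzatto et al., 2005). So we may take $\phi$ to be this flow sampled at any fixed time step.

Let $T\ge2$, $\lambda\le(50T)^{-3}$ and $\alpha\ge1$. We use the delay line reservoir of Rodan and Tiňo (2011), with scalar input:
$$Ae_i=\beta e_{i+1}\ \ (i<T),\qquad Ae_T=0,\qquad C=e_1,\qquad b_0=0,\qquad\beta=1-\frac{\sqrt\lambda}{3T}.$$
Its state depends only on the last $T$ observations.

**Definition 4.1.** (Problem, learner) A *problem* is a pair $Q=(\omega,u)$ of continuous real functions on $M$. It is *admissible* if $\mathcal E<\alpha\epsilon$. A *learner* outputs a readout $\widehat W_\ell$ for each $\ell$, as a measurable function of $(z_k,x_k,u_k)_{k<\ell}$ and an independent random seed. It is *consistent* if, for every admissible problem, almost surely $\Psi(\widehat W_\ell)\le\mathcal E+\epsilon$ for all large $\ell$. We write $R(Q)$ for the expected number of $\ell$ with $\widehat W_{\ell+1}\ne\widehat W_\ell$, where $m$ is drawn from $\mu$.

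The learner may depend on $\phi$, $\mu$, $T$, $\lambda$, $\alpha$ and $\epsilon$. The lazy Tikhonov rule is an example of a consistent learner.

Fix a consistent learner. Rescaling the targets, we may take $\epsilon=1$. We may also assume that $R$ is bounded on admissible problems, since otherwise there is nothing to prove. The learner then has a last readout $\widehat W(Q)$ almost surely.

The loss $\Psi$ depends on a problem only through its moment matrix
$$\mathsf M(Q)=\int\binom gu\binom gu^{\!\top}d\mu .$$
Any positive semidefinite $\mathsf M$ defines a loss in the same way. We denote its minimum by $\mathcal E(\mathsf M)$, and the set of readouts within $1$ of that minimum by $\mathcal K(\mathsf M)$. This set is the closed unit ball about the minimiser in the corresponding norm $\|\cdot\|_\Sigma$. Both $\mathcal E(\mathsf M)$ and $\mathcal K(\mathsf M)$ depend continuously on $\mathsf M$.

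The next lemma lets the learner finish one problem before revealing that it was part of a larger one. Constructions of this kind are a standard source of impossibility results for ergodic processes (Ornstein and Weiss, 1990; Nobel, 1999). Here we use one to accumulate retrainings.

**Lemma 4.2.** (Gluing) Let $Q_1,Q_2$ be admissible, and let $p_1,p_2>0$ have sum $1$. Put $\mathsf M=p_1\mathsf M(Q_1)+p_2\mathsf M(Q_2)$, and suppose $\mathcal E(\mathsf M)<\alpha$. For every $\delta>0$ there is an admissible $Q$, a pointwise convex combination of $Q_1$ and $Q_2$, such that $\|\mathsf M(Q)-\mathsf M\|<\delta$ and
$$R(Q)\ge\sum_{i=1,2}p_i\Big[R(Q_i)+\mathbb P\big(\widehat W(Q_i)\notin\mathcal K(\mathsf M)\big)\Big]-\delta .$$

*Proof.* For a neighbourhood $\mathcal K'$ of $\mathcal K(\mathsf M)$ and a time $\tau$, let $Y$ be the number of changes among $\widehat W_1,\dots,\widehat W_\tau$, plus $1$ if $\widehat W_\tau\notin\mathcal K'$. Choose $\mathcal K'$ small, and then $\tau$ large, so that on each $Q_i$ the expectation of $Y$ is within $\delta/2$ of the square bracket.

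Take a tower of height $H$ from Lemma 2.4. Let $\chi:M\to[0,1]$ be continuous, equal to $1$ on the lowest $\lfloor p_1H\rfloor$ levels and to $0$ on the others. Let $M_1$ be the set of $m$ such that $\chi(\phi^km)=1$ for all $-T\le k\le\tau$, and define $M_2$ likewise with the value $0$. Then $\mu(M_i)\to p_i$ as $H\to\infty$. Set
$$Q=(\chi\circ\phi^N)\,Q_1+(1-\chi\circ\phi^N)\,Q_2 .$$

On $\phi^{-N}M_i$, the first $\tau$ data points of $Q$ equal those of $Q_i$. By mixing,
$$\int_{\phi^{-N}M_i}F\,d\mu\to\mu(M_i)\int F\,d\mu\qquad(N\to\infty)$$
for every bounded measurable $F$. The states, the targets and $Y$ are bounded independently of $H$ and $N$. So by taking $H$ large and then $N$ large, we can bring $\mathsf M(Q)$ and the expectation of $Y$ on $Q$ arbitrarily close to the corresponding mixtures.

In particular, we can ensure that $Q$ is admissible and $\mathcal K(\mathsf M(Q))\subset\mathcal K'$. By consistency, a readout $\widehat W_\tau\notin\mathcal K'$ must later be changed. The learner therefore makes at least $Y$ changes on $Q$, almost surely. ∎

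We also need inputs that excite the directions of the reservoir separately. Put $T'=\lfloor T/2\rfloor+1$. For $0\le t<T'$, let $\Pi_t$ be the orthogonal projection of $\mathbb R^T$ onto the span of $(\cos(2\pi tj/T))_j$ and $(\sin(2\pi tj/T))_j$. The ranges of these projections are mutually orthogonal.

**Lemma 4.3.** (Sinusoidal inputs) For $0\le t<T'$ and $0<c\le\lambda^{1/6}/2$, there is a continuous $\omega$ for which $G=\int gg^\top d\mu$ satisfies
$$\big|\,\|h\|_G-c\|\Pi_th\|\,\big|\le\sqrt\lambda\,\|h\|\qquad\text{for all }h\in\mathbb R^T. \tag{9}$$

*Proof.* Let $v_k=\nu cT^{-1/2}\cos(2\pi tk/T)$, where $\nu=1$ if $t\in\{0,T/2\}$ and $\nu=2$ otherwise. For the delay vectors $\bar x_k=(v_{k-1},\dots,v_{k-T})$, the time average of $\bar x_k\bar x_k^\top$ is $c^2\Pi_t$.

Drive the reservoir with $z_k=\operatorname{artanh}v_k$. The $i$th entry of $x_k$ is obtained from $v_{k-i}$ by $i-1$ applications of the map $v\mapsto\tanh(\beta v)$. This map does not increase $|v|$, and it moves $v$ by at most $(1-\beta)|v|+|v|^3/3$. Hence
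$$\|x_k-\bar x_k\|\le2cT(1-\beta)+\tfrac83c^3\le\tfrac23\sqrt\lambda .$$
By Minkowski's inequality, the time average of $x_kx_k^\top$ satisfies (9) with $\frac23\sqrt\lambda$ in place of $\sqrt\lambda$. Now let $\omega$ take the value $z_k$ on level $k$ of a tower of height $H$. As $H\to\infty$, the matrix $G$ converges to that time average, so (9) holds for large $H$. ∎

**Theorem 4.4.** Let $T\ge2$, $\lambda\le(50T)^{-3}$ and $\alpha\ge1$. For the delay line ESN on any mixing system without atoms, every consistent learner satisfies
$$\sup_{Q\text{ admissible}}R(Q)\gtrsim\Phi(\Gamma,\alpha).$$

*Proof.* We treat the two terms of $\Phi$ separately.

*Step 1: the term $\alpha$.* Suppose $\alpha\ge36$, and choose an integer $n\ge\sqrt\alpha/6$ with $9n^2<\alpha$. Consider problems with $\omega\equiv\operatorname{artanh}\frac12$ and $|u|\le3n$. They are admissible, because $\mathcal E\le\Psi(0)\le9n^2$, and gluing preserves this class.

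The state is a constant vector $g_0$ with $\|g_0\|\ge1/2$. If the target has mean $x$, then $\mathcal K$ is the unit ball about $xg_0/(\lambda+\|g_0\|^2)$ in the norm defined by $g_0g_0^\top+\lambda I$. The centres for means $x$ and $x'$ are at distance at least $|x-x'|/\sqrt2$. So the two balls are disjoint when $|x-x'|>2\sqrt2$.

For an integer $j$ with $|j|\le n$, take the supremum of $R$ over the problems in this class whose mean is within $\delta$ of $3j$. Let $r(j)$ be its limit as $\delta\to0$. Lemma 4.2 with equal weights gives
$$r(j)\ge1+\tfrac12\big(r(j-1)+r(j+1)\big)\qquad(|j|<n).$$
Thus $r(j)+j^2$ is concave, and it is at least $n^2$ at $j=\pm n$. Hence $r(0)\ge n^2\ge\alpha/36$.

*Step 2: a family of simple problems.* Let $P$ be the largest integer with
$$4T(16+500T'P/\alpha)^P\le\lambda^{-2/3}.$$
Our assumptions give $P\ge1$. From now on put
$$n=T'P,\qquad\theta=5\sqrt n,\qquad\rho=\sqrt{16+500n/\alpha},\qquad c_p=\sqrt{\lambda T}\,\rho^p\quad(1\le p\le P).$$
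Then $n\ge2$, $\rho\ge4$ and $c_p\le\lambda^{1/6}/2$.

List the pairs $(p,t)$ as $i=1,\dots,n$ in order of nondecreasing $p$. For $i=(p,t)$, let $\omega_i$ be given by Lemma 4.3 with $c=c_p$, and denote its state map and matrix by $g_i$ and $G_i$. Put $h_i=f_t/c_p$, where $f_t$ is a unit vector in the range of $\Pi_t$. Given signs $\sigma_1,\dots,\sigma_i\in\{\pm1\}$, define
$$V_i=\theta\sum_{j\le i}\sigma_jh_j,\qquad Q_i'=(\omega_i,\,V_i^\top g_i),\qquad\mathsf M_i=\frac1i\sum_{j\le i}\mathsf M(Q_j').$$
So the readout $V_i$ fits $Q_i'$ exactly. It differs from $V_{i-1}$ in a direction that the earlier inputs excite only weakly.

*Step 3: admissibility.* Let $h$ be any combination of $h_1,\dots,h_n$ with coefficients in $\{0,\pm1\}$. Summing a geometric series gives $\|\Pi_th\|\le2/c_1$ for each $t$, so $\sqrt\lambda\|h\|\le2/\rho$. If $h$ involves only indices after $j=(p,t)$, then also $c_p\|\Pi_th\|\le2/\rho$, and (9) gives $\|h\|_{G_j}\le4/\rho$. Evaluating the loss at $V_i$, we find
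$$\mathcal E(\mathsf M_i)\le\frac1i\sum_{j\le i}\|V_i-V_j\|^2_{G_j}+\lambda\|V_i\|^2\le\frac{20\theta^2}{\rho^2}<\alpha .$$
Likewise each $Q'_i$ is admissible, since its minimal loss is at most $\lambda\|V_i\|^2$.

*Step 4: the two choices of $\sigma_i$ give disjoint sets $\mathcal K(\mathsf M_i)$.* Fix the earlier signs. Both sets are unit balls for the matrix $\bar\Sigma=\frac1i\sum_{j\le i}G_j+\lambda I$. Their centres differ by
$$D=\frac{2\theta}i\bar\Sigma^{-1}G_ih_i.$$
Let $i=(p,t)$, so that $i\le Tp$ and $\lambda\|h_i\|^2=\rho^{-2p}/T$. By (9), we have $\|h_i\|_{G_i}\ge3/4$ and
$$i\,\|h_i\|^2_{\bar\Sigma}\le2\sum_{p'\le p}\rho^{2(p'-p)}+3i\lambda\|h_i\|^2\le\frac{32}{15}+3p\,16^{-p}<4 .$$
The Cauchy–Schwarz inequality now gives
$$\|D\|_{\bar\Sigma}\ge\frac{h_i^\top\bar\Sigma D}{\|h_i\|_{\bar\Sigma}}=\frac{2\theta\,\|h_i\|^2_{G_i}}{i\,\|h_i\|_{\bar\Sigma}}\ge\frac{\theta}{2\sqrt i}>2,$$
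so the balls are disjoint.

*Step 5: choosing the signs.* Steps 3 and 4 give open conditions on finitely many matrices. They therefore remain true for moment matrices within some distance $\delta_0$ of the $\mathsf M_i$. Let $\delta<\delta_0/n$, $\sigma_1=1$ and $Q_1=Q_1'$.

Suppose $Q_{i-1}$ is admissible and its moment matrix is within $(i-1)\delta$ of $\mathsf M_{i-1}$. The two possible mixtures
$$\frac{i-1}i\mathsf M(Q_{i-1})+\frac1i\mathsf M(Q_i')$$
have disjoint sets $\mathcal K$. Choose $\sigma_i$ so that $\widehat W(Q_{i-1})$ lies outside the corresponding set with probability at least $1/2$. Lemma 4.2 yields an admissible $Q_i$, with moment matrix within $i\delta$ of $\mathsf M_i$, such that
$$iR(Q_i)\ge(i-1)\big(R(Q_{i-1})+\tfrac12\big)-i\delta .$$
Summing over $i$ gives $R(Q_n)\ge(n-1)/4-n\delta$. Since $\delta$ is arbitrarily small, $\sup R\ge n/8$.

It remains to bound $n$ from below. Our assumption on $\lambda$ gives $\lambda^{-2/3}/(4T)\ge(1+1/\lambda)^{1/3}$. By maximality of $P$, and since $P+1\le2P$,
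$$\tfrac13\log(1+1/\lambda)\le2P\log(16+1000n/\alpha).$$
As $T\le2T'$, we obtain $\Gamma\le12n\log(16+1000n/\alpha)$. Considering separately the cases $n\le\Gamma$ and $n>\Gamma$, we conclude that
$$n\gtrsim\frac{\Gamma}{\log(2+\Gamma/\alpha)}.$$
If $\alpha<36$, we also have $n\gtrsim\alpha$. Together with Step 1, this proves the theorem. ∎

## 5. Conclusions and future work

The amount of data an ESN needs cannot be bounded uniformly over ergodic systems, but the number of retrainings can. In the setting of Section 4, Theorems 3.6 and 4.4 give
$$\inf_{\text{consistent learners}}\ \sup_{\text{admissible }Q}R(Q)\ \asymp\ \alpha+\frac{\Gamma}{\log(2+\Gamma/\alpha)},\qquad\Gamma=T\log(1+1/\lambda).$$
Tikhonov least squares attains this order without knowing the system or $\alpha$. The rule must go on testing, however, because it cannot tell when it has retrained for the last time.

Theorem 3.7 shows that the worst case expected number of jumps has the same order, except possibly when $\Gamma/\Lambda^2<\alpha<\Gamma\Lambda^2$. In that range our upper and lower bounds differ by at most a factor of order $\Lambda$, and we have not closed the gap. We have not tried to optimise the absolute constants.

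The upper bounds hold for every contracting reservoir. The lower bound uses a delay line, with observations and targets that depend on the learner, and those targets may be large compared with $\sqrt\epsilon$. It would be interesting to find the corresponding order for a randomly generated reservoir, where $\log\det(\Sigma/\lambda)$ may be far smaller than $\Gamma$.

Finally, Lemmas 3.1 and 3.2 place no restriction on the hypotheses or on the nonnegative loss, so they apply to recurrent networks in which all the weights are trained. To extend the retraining theorem to such networks, one would need a substitute for the covariance loss.
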